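# Exact Error Exponents for Social Learning in Community Structured Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the communities of a network observe different states of nature, adaptive social learning can lead each of them to its own truth. For the stochastic block model, this has been shown for two communities, in expectation over the data and the graph. In this work, we determine how likely an agent is to be wrong on the graph that is actually drawn. We find the exact exponent of the steady-state error probability for any fixed number of communities and hypotheses, and for degrees of order $\Delta$, where $\Delta$ diverges at any rate up to the network size $N$. Outside a countable set of step-sizes, a community that learns its truth has error probability $\exp(-\Theta(\min\{\Delta^R,N\}))$. Here $R$ is an explicit integer that jumps as the step-size varies. We also reduce the remainder in the known formula for the expected log-belief ratio from $O(n^{-1/3})$ to the optimal $O(n^{-1})$ at every density, where $n$ is the smallest community size. Finally, we give the exact step-size threshold for two asymmetric communities.

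**Index Terms**—Social learning, adaptive learning, personalized learning, stochastic block model, large deviations, error exponent.

## I. Introduction and Related Work

In non-Bayesian social learning, agents decide among finitely many hypotheses by alternating between a local update and an exchange of beliefs with their neighbors [3]–[5]. The traditional rules drive the network to a consensus, which is undesirable when different groups observe different states. The adaptive social learning (ASL) strategy [2] discounts old evidence through a step-size $\delta$. Evidence from distant agents arrives late, so it is discounted as well, and disagreement can persist.

Shumovskaia, Kayaalp, and Sayed [1] studied this effect on the directed stochastic block model (SBM) with two communities and two hypotheses. For symmetric communities of size $n$, their Theorem 1 gives the expected log-belief ratio up to $O(n^{-1/3})$. For asymmetric communities, their Theorem 2 gives a sufficient condition for this expectation to have the correct sign in both groups. Neither result determines the probability of a wrong decision. Indeed, their simulations show that increasing $\delta$ can improve the expectation and still produce more errors.

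Existing results on error probabilities concern other limits. The ASL exponents in [2], [6] are for a fixed graph, a common truth, and $\delta\to0$. That limit restores consensus, so it cannot serve communities with different truths. The recent refinements in [7] concern a growing time horizon. The works [8], [9] allow several truths, but change the weights or the learning rule.

Closer to our setting is the literature on linear opinion dynamics over random graphs. Andreou and Olvera-Cravioto [10] study a recursion that includes the ASL log-belief recursion with bounded signals. For any fixed number of communities, they prove a mean-field limit when the degree scale $\Delta$ diverges. They also obtain a uniform error bound of order $\sqrt{\log N/\Delta}$ when $\Delta$ exceeds a multiple of $\log N$. Bounded degrees are treated through local limits in [11], and [13] derives means and Chebyshev-type misclassification bounds for the related PageRank recursion. For directed Erdős–Rényi graphs above the connectivity threshold, [12] shows that expected matrix powers are within $O(1/N)$ of the powers of the expected matrix. These works do not identify error exponents.

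Our contributions are the following.

1. Theorem 1 improves [1, Thm. 1] to a non-asymptotic remainder of order $1/n$, and shows that this order is optimal. It allows any number of communities, any sizes and edge probabilities, and likelihoods that differ within a community.
2. Theorem 2 shows that the condition in [1, Thm. 2] is also necessary, and replaces the sufficient step-size found there by the exact threshold.
3. Theorem 3, our main result, gives the exact exponent of the error probability on the realized graph, from arbitrarily slowly growing degrees to dense graphs. The step-size determines not only the constant in the exponent, but also the power of the degree that appears in it.

The proofs use two established techniques. One is to generate a random walk together with its graph, as in [14], [15]. The other is the change of measure behind the Gärtner–Ellis theorem [16].

## II. Social Learning Model

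Consider $N$ agents and a finite set $\Theta$ of hypotheses. At time $i$, agent $k$ observes $\zeta_{k,i}\sim L_k(\cdot|\theta_k^\star)$, where $\theta_k^\star$ is its own truth. The observations are i.i.d. over time and independent of the graph. The combination matrix $A$ is left-stochastic, and $A_{\ell k}$ is the weight that agent $k$ gives to agent $\ell$.

Starting from positive beliefs, ASL with step-size $\delta\in(0,1)$ iterates

$$
\psi_{k,i}(\theta)\propto L_k^{\delta}(\zeta_{k,i}|\theta)\,\mu_{k,i-1}^{1-\delta}(\theta),
\qquad
\mu_{k,i}(\theta)\propto\prod_{\ell}\psi_{\ell,i}^{A_{\ell k}}(\theta).
\tag{1}
$$

Agent $k$ decides on a maximizer of $\mu_{k,i}$. For a pair of hypotheses $(\theta,\theta')$, we write

$$
\nu_{\ell,i}=\log\frac{L_\ell(\zeta_{\ell,i}|\theta)}{L_\ell(\zeta_{\ell,i}|\theta')},
$$

and we assume throughout that these variables are integrable. We also set $c_t=\delta(1-\delta)^{t-1}$, so that $\sum_{t\ge1}c_t=1$.

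## III. Truth Learning

We begin with the known description of the steady state.

**Lemma 1 (Steady-state log-belief ratios [2], [1, Lemma 2]).** *For fixed $A$, as $i\to\infty$, the ratios $\log(\mu_{k,i}(\theta)/\mu_{k,i}(\theta'))$ converge jointly in distribution to*

$$
\rho_k(\theta,\theta')=\sum_{t\ge1}c_t\sum_{\ell}[A^t]_{\ell k}\,\nu_{\ell,t}.
\tag{2}
$$

No connectivity is needed here. One unrolls (1) and reverses the order of the observations. The initial condition is multiplied by $(1-\delta)^i$, and the series converges absolutely almost surely because its weights sum to one.

We use two measures of performance. As in [1], agent $k$ *learns on average* if $\mathbb E\rho_k(\theta_k^\star,\theta)>0$ for every $\theta\ne\theta_k^\star$, where the expectation includes the graph. Its *steady-state error probability* is

$$
P_k^{\rm err}=\mathbb P\big(\rho_k(\theta_k^\star,\theta)\le0\text{ for some }\theta\ne\theta_k^\star\ \big|\ A\big).
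\tag{3}
$$

We condition on $A$ because the graph is drawn only once, whereas the observations keep arriving.

## IV. Stochastic Block Model

The agents form $K$ communities $\mathcal C_0,\dots,\mathcal C_{K-1}$ of sizes $n_0,\dots,n_{K-1}$, and $n=\min_b n_b$. The truth of community $\mathcal C_b$ is $\theta_b$. Different communities may share a truth.

For $k\in\mathcal C_a$ and $\ell\in\mathcal C_b$, the adjacency entry $E_{\ell k}$ is Bernoulli with parameter $p_{ab}$. All entries, including the diagonal ones, are independent. The weights follow the averaging rule

$$
A_{\ell k}=\frac{E_{\ell k}}{\sum_jE_{jk}}.
$$

This is the model of [1] with $K$ blocks. The rule is undefined for a zero column, so we assume $\sum_bp_{ab}>0$ and redraw any zero column until it is nonzero. The columns remain independent.

At the level of communities, the graph is summarized by the row-stochastic matrix

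$$
M_{ab}=\frac{n_bp_{ab}}{\sum_{b'}n_{b'}p_{ab'}}.
\tag{4}
$$

From now on, $k$ denotes an agent of $\mathcal C_a$, and $x_t$ denotes column $k$ of $A^t$. By (2), the probability vector $x_t$ describes how agent $k$ weighs the observations that are $t$ rounds old.

### A. SBM Network Properties

The first lemma describes $x_t$ in expectation.

**Lemma 2 (Expected influence).** *For all community sizes and edge probabilities, and every $t\ge1$,*

$$
\frac12\sum_b\sum_{\ell\in\mathcal C_b}\left|\mathbb E\,x_t(\ell)-\frac{[M^t]_{ab}}{n_b}\right|\le\frac{t(t+1)}{2n}.
\tag{5}
$$

*Proof.* See Appendix A. ∎

Error probabilities depend on how $x_t$ is spread over individual agents, which the expectation hides. We describe this spread under the following scaling.

**Assumption 1 (Growing networks).** *The number $K$ and the step-size $\delta$ are fixed, $N\to\infty$, and $n_b/N\to\pi_b>0$. Moreover, $p_{ab}=\kappa_{ab}\Delta/N$ with fixed $\kappa_{ab}>0$ and $\Delta\to\infty$. For every $t$, the ratio $\Delta^t/N$ converges in $[0,\infty]$.*

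The last requirement can always be met by passing to a subsequence. Put $\kappa_a=\sum_b\kappa_{ab}\pi_b$, so that degrees in $\mathcal C_a$ are about $\kappa_a\Delta$. Whenever Assumption 1 is in force, $M$ denotes the limit of (4), namely $M_{ab}=\kappa_{ab}\pi_b/\kappa_a$.

Define

$$
\tau=\min\{t\ge1:\lim\Delta^t/N>0\},\qquad \xi=\lim\Delta^\tau/N\in(0,\infty],
$$

with $\tau=\infty$ if no such $t$ exists. Thus $\tau$ is the number of hops needed to reach a positive fraction of the network. It equals $1$ for dense graphs, $\lceil1/\sigma\rceil$ for $\Delta=N^\sigma$, and $\infty$ for $\Delta=N^{o(1)}$.

We say that an event holds *with high probability* (w.h.p.) if its complement has probability $o(1)$, and has probability $o(1/N)$ in the case $\Delta/\log N\to\infty$. We write $X_k\leadsto x$ if $|X_k-x|\le\varepsilon$ w.h.p. for every $\varepsilon>0$. The agents of a community are exchangeable. Such a limit therefore holds in probability for all but a vanishing fraction of $\mathcal C_a$, and uniformly over all of $\mathcal C_a$ when $\Delta/\log N\to\infty$.

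Let $\Gamma_t$ be the set of sequences of communities $\gamma=(\gamma_0,\dots,\gamma_t)$ with $\gamma_0=a$, and put

$$
w_\gamma=\prod_{j=0}^{t-1}M_{\gamma_j\gamma_{j+1}},\qquad G_\gamma=\prod_{j=0}^{t-1}\kappa_{\gamma_j}.
$$

For $t\ge\tau$, define

$$
W_{t,b}=
\begin{cases}
\displaystyle\sum_{\gamma\in\Gamma_\tau:\ \gamma_\tau=b}\frac{Z_\gamma}{\xi G_\gamma}, & t=\tau\text{ and }\xi<\infty,\\[3mm]
[M^t]_{ab}/\pi_b, & \text{otherwise.}
\end{cases}
\tag{6}
$$

The $Z_\gamma$ are independent with means $\xi w_\gamma G_\gamma/\pi_b$. They are Bernoulli if $\tau=1$ and Poisson if $\tau\ge2$. In every case, $\pi_b\,\mathbb EW_{t,b}=[M^t]_{ab}$. Below, $C$ denotes constants that do not depend on $N$.

**Lemma 3 (Realized influence).** *Let Assumption 1 hold. For each fixed $t\ge1$, there is a random vector $y_t\ge0$ with $\|x_t-y_t\|_1\leadsto0$, and the following statements hold.*

*(a) If $t<\tau$, there are disjoint sets $V_\gamma\subset\mathcal C_{\gamma_t}$, $\gamma\in\Gamma_t$, such that*

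$$
y_t=\sum_{\gamma\in\Gamma_t}\frac{\mathbf 1_{V_\gamma}}{\Delta^tG_\gamma},
\qquad
\frac{|V_\gamma|}{\Delta^t}\leadsto w_\gamma G_\gamma .
\tag{7}
$$

*(b) If $t\ge\tau$, then $\|y_t\|_2^2\le C/N$ w.h.p. For every Lipschitz function $f$ and every $b$,*

$$
\frac1{n_b}\sum_{\ell\in\mathcal C_b}f\big(Ny_t(\ell)\big)\leadsto\mathbb Ef(W_{t,b}).
\tag{8}
$$

*(c) W.h.p., $\sup_{t\ge1}c_t\|x_t\|_\infty\le C/\Delta$.*

*Proof.* See Appendix B. ∎

### B. Truth Learning on Average

Fix a pair of hypotheses. Let $\bar\nu_b$ be the average of $\mathbb E\nu_{\ell,1}$ over $\ell\in\mathcal C_b$, and define the mean-field vector

$$
m=\sum_{t\ge1}c_tM^t\bar\nu=\delta M\big(I-(1-\delta)M\big)^{-1}\bar\nu .
\tag{9}
$$

For two communities and the pair $(\theta_0,\theta_1)$, we have $\bar\nu=(d_0,-d_1)^{\mathsf T}$. Here $d_b$ is the average over $\mathcal C_b$ of the divergences $D_{\rm KL}(L_\ell(\cdot|\theta_b)\,\|\,L_\ell(\cdot|\theta_{1-b}))$. In the symmetric case, (9) is the leading term in [1, Thm. 1].

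**Theorem 1 (Expected log-belief ratios).** *For all $K$, all community sizes and edge probabilities, and every $\delta\in(0,1)$,*

$$
\big|\mathbb E\rho_k-m_a\big|\le\frac{\max_\ell\mathbb E\nu_{\ell,1}-\min_\ell\mathbb E\nu_{\ell,1}}{\delta^2\,n}.
\tag{10}
$$

*The order $1/n$ is attained in the setting of [1, Thm. 1]. Take two communities of size $n$, with fixed edge probabilities $p$ inside and $q$ across, where $0<q<p\le1$. Suppose that every agent of $\mathcal C_b$ has divergence $d_b>0$. Then, for $k\in\mathcal C_0$,*

$$
\lim_{n\to\infty}n\big(\mathbb E\rho_k-m_0\big)=\frac{\delta(d_0+d_1)\,pq(p-q)}{(p+q)\big(p+q-(1-\delta)(p-q)\big)^2}>0.
\tag{11}
$$

*Proof.* See Appendix C. ∎

The right-hand side of (10) involves neither $K$ nor the edge probabilities. In particular, it covers bounded degrees and a growing number of communities.

For two communities, put

$$
\alpha=M_{01},\qquad\beta=M_{10},\qquad\lambda=1-\alpha-\beta,\qquad g=\beta d_0-\alpha d_1 .
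$$

Since $\lambda=\det M$, it is positive when the internal edge probabilities exceed the external ones, as assumed in [1].

**Theorem 2 (Exact threshold for two communities).** *Let $K=2$ and $\lambda,d_0,d_1>0$. Then*

$$
m_0=\frac{g+\delta\lambda d_0}{1-(1-\delta)\lambda},\qquad m_1=\frac{g-\delta\lambda d_1}{1-(1-\delta)\lambda},
\tag{12}
$$

*and $m_0>0>m_1$ if and only if*

$$
\delta>\delta^\star:=\max\left\{\frac{-g}{\lambda d_0},\ \frac{g}{\lambda d_1}\right\}.
\tag{13}
$$

*Furthermore, $\delta^\star<1$ if and only if*

$$
p_{00}n_0d_0>p_{01}n_1d_1\quad\text{and}\quad p_{11}n_1d_1>p_{10}n_0d_0 .
\tag{14}
$$

*Let $\Theta=\{\theta_0,\theta_1\}$, and let $n\to\infty$ with $\alpha,\beta,d_0,d_1$ fixed and the individual divergences bounded. If $\delta>\delta^\star$, both communities eventually learn on average. If $\delta<\delta^\star$, one of them eventually does not.*

*Proof.* See Appendix D. ∎

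Condition (14) is the sufficient condition of [1, Thm. 2]. For the network in [1, Example 1], where $\delta>0.15$ is prescribed, (13) gives $\delta^\star=0.07$.

### C. Probability of Error

We now turn to (3).

**Assumption 2 (Observations).** *The observations are independent across agents. The agents of $\mathcal C_b$ share likelihoods $L_b(\cdot|\theta)$ that do not depend on $N$ and are mutually absolutely continuous as $\theta$ varies. All log-likelihood ratios have finite moment generating functions on $\mathbb R$.*

This covers positive likelihoods on finite alphabets and Gaussian shift-in-mean models.

Fix $\theta\ne\theta_a$ and consider the pair $(\theta_a,\theta)$, so that $\rho_k\le0$ is an error. Let $\nu_b$ be the log-likelihood ratio of one observation in $\mathcal C_b$, and put

$$
\Lambda_b(u)=\log\mathbb Ee^{-u\nu_b},\qquad \underline\nu_b=\operatorname{ess\,inf}\nu_b\in[-\infty,0].
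$$

For $r\ge0$, define the margin

$$
\eta_r=\sum_{t=1}^{r}c_t[M^t\underline\nu]_a+\sum_{t>r}c_t[M^t\bar\nu]_a .
\tag{15}
$$

It is the mean-field log-belief ratio when the $r$ most recent rounds are as misleading as possible and the older rounds are typical. The sequence $\eta_r$ is non-increasing, and $\eta_0=m_a$.

Suppose $m_a>0$. Then some $\nu_b$ is not identically zero. Since neither of two distinct probability densities can dominate the other, this gives $\underline\nu_b<0$. Hence $\eta_\infty:=\lim_r\eta_r<0$, and the *depth*

$$
R=\min\{r\ge1:\eta_r\le0\}
\tag{16}
$$

is finite. If some $\nu_b$ is unbounded below, then $R=1$.

**Theorem 3 (Exact error exponents).** *Let Assumptions 1 and 2 hold, and write $\rho_k=\rho_k(\theta_a,\theta)$.*

*If $m_a<0$, then $\mathbb P(\rho_k<0\,|\,A)\leadsto1$.*

*If $m_a>0$, define the speed $S$ and the function $\Phi$ as follows.*

*(i) If $R<\tau$ and $\eta_R\ne0$, let $S=\Delta^R$ and*

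$$
\Phi(s)=-s\sum_{t<R}c_t[M^t\underline\nu]_a+\sum_{\gamma\in\Gamma_R}w_\gamma G_\gamma\,\Lambda_{\gamma_R}\!\Big(\frac{sc_R}{G_\gamma}\Big)-s\sum_{t>R}c_t[M^t\bar\nu]_a .
\tag{17}
$$

*(ii) If $R\ge\tau$, let $S=N$ and*

$$
\Phi(s)=-s\sum_{t<\tau}c_t[M^t\underline\nu]_a+\sum_{t\ge\tau}\sum_b\pi_b\,\mathbb E\Lambda_b\big(sc_tW_{t,b}\big).
\tag{18}
$$

*In both cases, $J:=-\min_{s\ge0}\Phi(s)$ lies in $(0,\infty)$, and*

$$
-\frac1S\log\mathbb P(\rho_k\le0\,|\,A)\leadsto J .
\tag{19}
$$

*The same limit holds for the event $\rho_k<0$.*

*Proof.* See Appendix E. ∎

The theorem can be read as follows. Observations that are $t$ rounds old reach agent $k$ from about $\min\{\Delta^t,N\}$ agents. Until the whole network is reached, each round is therefore much harder to bias than the more recent ones. In case (i), the cheapest error drives the latest $R-1$ rounds to their worst values, biases round $R$ just enough, and leaves the older rounds alone. These are the three terms of (17).

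**Remark 1.** The theorem leaves out the case $m_a=0$, and the case $R<\tau$ with $\eta_R=0$. For $r\ge1$, the margin $\eta_r$ is either $-\infty$ or a rational function of $\delta$ whose value at $\delta=1$ is $[M\underline\nu]_a<0$. The second exception thus affects at most countably many step-sizes. It does not occur for dense graphs or for Gaussian observations.

**Corollary 1 (Errors of an agent and of the network).** *Suppose that (i) or (ii) applies to every $a$ and every $\theta\ne\theta_a$, with speed $S_{a,\theta}$ and exponent $J_{a,\theta}$. Then, for $k\in\mathcal C_a$,*

$$
\frac{-\log P_k^{\rm err}}{\min_{\theta\ne\theta_a}S_{a,\theta}J_{a,\theta}}\leadsto1 .
$$

*If $\Delta/\log N\to\infty$, the probability given $A$ that at least one agent errs is*

$$
\exp\Big(-(1+o(1))\min_{a,\ \theta\ne\theta_a}S_{a,\theta}J_{a,\theta}\Big),
$$

*where the $o(1)$ term vanishes in probability.*

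*Proof.* The probability of a union lies between its largest term and the sum of its terms. The first union has fewer than $|\Theta|$ terms. The second has fewer than $N|\Theta|$ terms, and in that case (19) is uniform over agents and $\log N=o(S_{a,\theta})$. ∎

**Remark 2.** Growing degrees are needed for vanishing errors, although Theorem 1 does not need them. Take two communities with $d_0,d_1>0$, and keep $\Delta$ constant. For any fixed $T$, with probability bounded away from zero, an agent $k\in\mathcal C_0$ starts a chain of $T$ steps in which each agent listens to a single new agent of $\mathcal C_1$. On this event,

$$
\mathbb E[\rho_k(\theta_0,\theta_1)\,|\,A]\le-d_1+(1-\delta)^T(d_0+d_1),
$$

which is negative for large $T$. The conditional variance is bounded, so the error probability of such an agent stays bounded away from zero.

**Remark 3.** No step-size gives two competing communities arbitrarily large depths at once. Suppose that $0<\lambda<1$ and that the communities share their likelihoods. Let $-z_0$ and $z_1$ be the finite essential infimum and supremum of the log-likelihood ratio for $(\theta_0,\theta_1)$. The two margins of order $r$ add up to

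$$
(1-\delta)^r\lambda^r(m_0-m_1)-\big(1-(1-\delta)^r\big)(z_0+z_1).
$$

By (12) and the inequality $1-(1-\delta)^r\ge r\delta(1-\delta)^r$, both depths can exceed $r$ only if

$$
r(z_0+z_1)<\frac{\lambda^{r+1}(d_0+d_1)}{1-\lambda}.
$$

This restriction does not involve $\delta$.

## V. Numerical Examples

The values in this section are evaluations of the preceding formulas, not simulations.

### A. Two Communities with Bernoulli Observations

We take the likelihoods of [1, Sec. V-B], namely Bernoulli$(0.1)$ under $\theta_0$ and Bernoulli$(0.5)$ under $\theta_1$. The communities have equal sizes and $p/q=8$. Then $d_0\approx0.368$, $d_1\approx0.511$, $\lambda=7/9$, and $\delta^\star\approx0.055$. For $\mathcal C_1$, the margins are

$$
\eta_r=(1-\delta)^r\left(\log1.8+\frac{d_1-d_0}{2}+\frac{\delta\lambda^{r+1}(d_0+d_1)}{2(1-(1-\delta)\lambda)}\right)-\log1.8 .
$$

When $\Delta^3=o(N)$, Theorem 3 gives the following behavior.

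| $\delta$ | $\eta_0$ | $\eta_1$ | $\eta_2$ | $\eta_3$ | Error probability in $\mathcal C_1$ |
|---|---|---|---|---|---|
| 0.3 | 0.296 | −0.004 | | | $e^{-\Theta(\Delta)}$ |
| 0.2 | 0.252 | 0.052 | −0.096 | | $e^{-\Theta(\Delta^2)}$ |
| 0.1 | 0.185 | 0.085 | 0.002 | −0.068 | $e^{-\Theta(\Delta^3)}$ |

The limiting expected log-belief ratio $\eta_0$ ranks the three step-sizes in the opposite order to the error probability. This agrees with the trade-off observed in [1]. Community $\mathcal C_0$ has $R=1$ at all three values.

### B. Two Communities with Gaussian Observations

In a shift-in-mean model, $\nu_b$ is Gaussian with variance $2d_b$, so $R=1$. For $\Delta=o(N)$ and $\delta>\delta^\star$, minimizing (17) gives

$$
J_a=\frac{\kappa_am_a^2}{4\delta^2\sum_bM_{ab}d_b}.
$$

Suppose $g<0$, so that $\mathcal C_0$ is the weaker community. By (12), $J_1$ decreases with $\delta$. Differentiation shows that $J_0$ is largest at

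$$
\delta=\delta^\star+\sqrt{(\delta^\star)^2+\delta^\star(1-\lambda)/\lambda},
$$

provided this value is below one.

### C. Three Communities

With three communities, the successful step-sizes need not form an interval. Let $\mathcal C_0$ and $\mathcal C_2$ hold one hypothesis and $\mathcal C_1$ the other, with $\bar\nu=(1,-1,1)^{\mathsf T}$ and

$$
M=\begin{bmatrix}3/4&1/4&0\\0&15/16&1/16\\0&0&1\end{bmatrix}.
$$

Equation (9) gives

$$
m_0=\frac{(9\delta-1)(5\delta-1)}{(1+3\delta)(1+15\delta)},\qquad m_1=\frac{1-15\delta}{1+15\delta},\qquad m_2=1 .
$$

All three signs are correct exactly when $\delta\in(1/15,1/9)\cup(1/5,1)$. By continuity, success at $\delta=0.1$ and $\delta=0.5$ and failure at $\delta=0.15$ persist when the zero entries of $M$ are made slightly positive. The threshold form of Theorem 2 is therefore specific to two communities.

## VI. Conclusions

We determined the steady-state error exponent of adaptive social learning on stochastic block models with diverging degrees. Its order is $\min\{\Delta^R,N\}$, where $R$ counts the misleading rounds needed to overturn a community's decision. A small change of step-size can therefore change the order of the exponent. We also obtained the optimal order of the remainder for the expected log-belief ratio, and the exact threshold for two communities. The boundary step-sizes in Remark 1 are not covered, nor is the exponent of the worst agent when $\Delta=O(\log N)$.

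## Appendix A: Proof of Lemma 2

Put $\widehat A=\mathbb EA$. By symmetry, $\widehat A_{\ell k}=\widehat M_{ab}/n_b\le1/n$ for $k\in\mathcal C_a$ and $\ell\in\mathcal C_b$, where $\widehat M$ is row-stochastic.

We first compare $\widehat M$ with $M$. Fix $a$ and write $p_b=p_{ab}$. Let $B$ be the sum of column $k$ before any redrawing, and let $B_b$ be the same sum with one entry from $\mathcal C_b$ left out. Put $h=\mathbb E(1+B)^{-1}$ and $h_b=\mathbb E(1+B_b)^{-1}$. Conditioning on the omitted entry gives

$$
\widehat M_{ab}=\frac{n_bp_bh_b}{\mathbb P(B>0)},\qquad
h_b-h=p_b\,\mathbb E\frac1{(1+B_b)(2+B_b)}\ge0 .
\tag{20}
$$

Row $a$ of $\widehat M$ is thus a multiple of row $a$ of $M$, plus a nonnegative vector of mass

$$
\varepsilon_a=\frac{\sum_bn_bp_b(h_b-h)}{\mathbb P(B>0)}.
$$

Both rows sum to one, so their total variation distance is at most $\varepsilon_a$.

Writing $B$ as a sum of indicators shows that $\sum_bn_bp_b\,\mathbb Ef(1+B_b)=\mathbb E[Bf(B);B>0]$ for every $f$. Taking $f(u)=1/(u(u+1))$, we get

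$$
\varepsilon_a\le(\max_bp_b)\,\mathbb E\big[(1+B)^{-1}\,\big|\,B>0\big]\le(\max_bp_b)\,h .
$$

Moreover,

$$
h=\int_0^1\mathbb Eu^B\,du\le\int_0^1e^{-(1-u)\mathbb EB}\,du\le\frac1{\mathbb EB},
$$

and $\mathbb EB\ge n\max_bp_b$. Hence $\varepsilon_a\le1/n$. By telescoping, corresponding rows of $\widehat M^t$ and $M^t$ are within $t/n$ in total variation.

Next, let $X_0=k,X_1,\dots$ be the walk that, given $A$, moves from $v$ to $\ell$ with probability $A_{\ell v}$. The law of $X_t$ is $\mathbb Ex_t$. Let $Y$ be the corresponding Markov chain for $\widehat A$. If $v_0=k,v_1,\dots,v_{t-1}$ are distinct, independence of the columns gives

$$
\mathbb E\prod_{j=0}^{t-1}A_{v_{j+1}v_j}=\prod_{j=0}^{t-1}\widehat A_{v_{j+1}v_j}.
$$

The two path laws agree on all such paths. Their total variation distance is therefore at most

$$
\mathbb P(Y_0,\dots,Y_{t-1}\text{ are not distinct})\le\sum_{j=1}^{t-1}\frac jn=\frac{t(t-1)}{2n}.
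\tag{21}
$$

The probability in (21) is also the same for $X$ as for $Y$.

Finally, $\mathbb P(Y_t=\ell)=[\widehat M^t]_{ab}/n_b$ for $\ell\in\mathcal C_b$. Adding $t/n$ to (21) proves (5). ∎

## Appendix B: Proof of Lemma 3

Let $E^\circ$ be the adjacency matrix before any redrawing. Call $v\in\mathcal C_b$ *regular* if its column sum in $E^\circ$ lies within $(1\pm\varepsilon)\kappa_b\Delta$. For fixed $\varepsilon\in(0,1)$, Chernoff's bound shows that this fails with probability $e^{-\Omega(\Delta)}$. A regular column is not redrawn.

Any event whose complement has probability $\Delta^{O(1)}e^{-\Omega(\Delta)}+O(N^{-2})$ holds w.h.p. The estimates below hold w.h.p. for every fixed $\varepsilon$. We may therefore let $\varepsilon$ tend to zero slowly, and write $1+o(1)$ for the resulting factors.

**Step 1: the case $t<\tau$.** We construct disjoint generations $V^t=\bigcup_{\gamma\in\Gamma_t}V_\gamma$, starting from $V^0=V_{(a)}=\{k\}$.

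Given $V^0,\dots,V^t$, reveal the columns of $E^\circ$ indexed by $V^t$. They have not been examined before, so they are independent of the construction so far. For $\gamma\in\Gamma_t$, let $\gamma b$ denote $\gamma$ followed by $b$. We place $\ell\in\mathcal C_b\setminus(V^0\cup\dots\cup V^t)$ in $V_{\gamma b}$ if exactly one $v\in V^t$ has $E^\circ_{\ell v}=1$, and this $v$ belongs to $V_\gamma$.

Suppose that the size estimates in (7) hold through generation $t<\tau$. Then $|V^t|=O(\Delta^t)$, and w.h.p. all its members are regular.

If also $t+1<\tau$, then $|V^t|\Delta/N\to0$. Conditionally on the past, $|V_{\gamma b}|$ is then binomial, with $(1+o(1))\pi_bN$ trials and success probability $(1+o(1))|V_\gamma|\kappa_{\gamma_tb}\Delta/N$. Since $\pi_b\kappa_{\gamma_tb}=M_{\gamma_tb}\kappa_{\gamma_t}$, its mean is

$$
(1+o(1))\,\Delta^{t+1}w_{\gamma b}G_{\gamma b}.
$$

Chernoff's bound completes the induction.

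Define $y_t$ by (7). Each $v\in V_\gamma$ is reached from $k$ by a path through regular agents of the communities $\gamma_0,\dots,\gamma_{t-1}$. This path alone gives $x_t(v)\ge(1-o(1))y_t(v)$. In addition, $\|x_t\|_1=1$ and $\|y_t\|_1\leadsto\sum_\gamma w_\gamma=1$. Therefore

$$
\|x_t-y_t\|_1=1-\|y_t\|_1+2\|(y_t-x_t)_+\|_1\leadsto0 .
$$

**Step 2: the case $t=\tau<\infty$.** Condition on the construction through generation $\tau-1$, with sizes as in (7). For $\tau=1$, we use $y_0=x_0=\mathbf 1_{\{k\}}$.

For $\gamma\in\Gamma_\tau$, let $\gamma^-$ be $\gamma$ without its last entry. For $\ell\in\mathcal C_b$, define

$$
y_\tau(\ell)=\sum_{\gamma\in\Gamma_\tau:\ \gamma_\tau=b}\frac{Z_{\ell\gamma}}{\Delta^\tau G_\gamma},
\qquad
Z_{\ell\gamma}=\sum_{v\in V_{\gamma^-}}E^\circ_{\ell v}.
$$

The $Z_{\ell\gamma}$ involve disjoint sets of unexamined entries. They are therefore independent binomial variables, with means

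$$
(1+o(1))\,\frac{\Delta^\tau}{N}\,\frac{w_\gamma G_\gamma}{\pi_b}.
$$

These means are bounded away from zero, so every fixed moment of $Z_{\ell\gamma}/\mathbb EZ_{\ell\gamma}$ is bounded. The limit laws are as follows.

- If $\tau=1$, then $\xi<\infty$ and $Z_{\ell\gamma}$ is Bernoulli.
- If $\tau\ge2$ and $\xi<\infty$, the edge probabilities vanish and $Z_{\ell\gamma}$ has a Poisson limit.
- If $\xi=\infty$, then $Z_{\ell\gamma}/\mathbb EZ_{\ell\gamma}\to1$ in probability.

The variables $Ny_\tau(\ell)$, $\ell\in\mathcal C_b$, are thus conditionally i.i.d., converge in law to $W_{\tau,b}$, and have bounded moments of all orders.

An average of $n_b$ i.i.d. variables with bounded fourth moment deviates from its mean by a fixed amount with probability $O(N^{-2})$. Applying this to $f(Ny_\tau(\ell))$ proves (8). Applying it to $(Ny_\tau(\ell))^2$ proves $\|y_\tau\|_2^2\le C/N$. The choice $f(u)=u$ also gives

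$$
\sum_{\ell\in\mathcal C_b}y_\tau(\ell)\leadsto[M^\tau]_{ab}.
\tag{22}
$$

W.h.p. all agents of $V^{\tau-1}$ are regular, so $Ay_{\tau-1}=(1+o(1))y_\tau$ uniformly over the entries. Since $A$ does not increase the $\ell_1$ norm,

$$
\|x_\tau-y_\tau\|_1\le\|x_{\tau-1}-y_{\tau-1}\|_1+o(1)\|y_\tau\|_1\leadsto0 .
$$

**Step 3: the case $t>\tau$.** Here $\Delta=\Omega(N^{1/\tau})$, so w.h.p. every agent is regular.

We use the matrix Bernstein inequality [17, Thm. 1.6]. For independent centered $N\times N$ matrices $H_j$ with $\|H_j\|_2\le1$, it states that

$$
\mathbb P\Big(\Big\|\sum_jH_j\Big\|_2\ge u\Big)\le2N\exp\Big(-\frac{u^2/2}{\sigma^2+u/3}\Big),
$$

where $\sigma^2$ is the larger of $\|\sum_j\mathbb EH_jH_j^{\mathsf T}\|_2$ and $\|\sum_j\mathbb EH_j^{\mathsf T}H_j\|_2$.

Take one summand for each entry of $E^\circ-\mathbb EE^\circ$. Then $\sigma^2=O(\Delta)$, and hence $\|E^\circ-\mathbb EE^\circ\|_2/\Delta\leadsto0$. Define $\bar A_{\ell v}=M_{b'b}/n_b$ for $v\in\mathcal C_{b'}$ and $\ell\in\mathcal C_b$. Regularity and $\|\mathbb EE^\circ\|_2=O(\Delta)$ give $\|A-\bar A\|_2\leadsto0$. Since $\|\bar A\|_2=O(1)$, also $\|A^j-\bar A^j\|_2\leadsto0$ for each fixed $j$.

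Put $y_t=\bar A^{t-\tau}y_\tau$. Then

$$
\|x_t-y_t\|_1\le\|x_\tau-y_\tau\|_1+\sqrt N\,\|A^{t-\tau}-\bar A^{t-\tau}\|_2\,\|y_\tau\|_2\leadsto0 .
$$

The vector $y_t$ is constant on each community. By (22), $Ny_t(\ell)\leadsto[M^t]_{ab}/\pi_b$ on $\mathcal C_b$. This proves (b).

**Step 4: part (c).** Let $C_0$ be a large constant. If $\Delta\ge C_0\log N$, all degrees are at least $\frac12\Delta\min_b\kappa_b$ with probability $1-O(N^{-2})$. All entries of $A$ are then at most $C/\Delta$. The same holds for every $x_t$, which is a convex combination of columns of $A$.

If $\Delta<C_0\log N$, a failure probability $o(1)$ suffices. Put $T=\lceil\delta^{-1}\log\Delta\rceil=O(\log\log N)$. For $t>T$, we have $c_t\le1/\Delta$, so only $t\le T$ needs attention.

For large $N$, conditioning a column to be nonzero at most doubles the probability of any event concerning that column. With probability $1-o(1)$, all degrees are thus at most $C\log N$. In that case, at most $H=(C\log N)^{T+1}=N^{o(1)}$ agents lie within $T$ steps of $k$.

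Reveal the columns of $E$ breadth-first from $k$ up to depth $T$, stopping if more than $H$ agents are found. The probability that some revealed column contains an agent already found is at most $2H^2\max_{b,b'}p_{bb'}=o(1)$. Outside these exceptional events, the explored graph is a tree. Each agent is then the endpoint of at most one walk of length $t\le T$ from $k$, so $\|x_t\|_\infty\le1/\deg(k)$. Since $k$ is regular w.h.p., (c) follows. ∎

## Appendix C: Proof of Theorem 1

By (2),

$$
\mathbb E\rho_k=\sum_tc_t\sum_\ell\mathbb Ex_t(\ell)\,\mathbb E\nu_{\ell,1}.
$$

Replacing $\mathbb Ex_t(\ell)$ by $[M^t]_{ab}/n_b$ for $\ell\in\mathcal C_b$ gives $m_a$. The averages of a function under two probability vectors differ by at most its range times their total variation distance. Thus (10) follows from Lemma 2 and the identity $\sum_tc_t\,t(t+1)/2=\delta^{-2}$.

For (11), put $\lambda=(p-q)/(p+q)$ and $\chi=pq(p-q)/(p+q)^3$. In the notation of Appendix A, (20) and Chernoff's bound give

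$$
\frac{h_b}{h}=1+\frac{p_b}{n(p+q)}+o(1/n).
$$

Normalizing the rows in (20), we obtain

$$
\widehat M_{00}=\widehat M_{11}=\frac p{p+q}+\frac\chi n+o(1/n).
\tag{23}
$$

Let $u_t=\mathbb P(X_t\in\mathcal C_0)$ and $F_v=\sum_{\ell\in\mathcal C_0}A_{\ell v}$, and put $\widetilde F_v=F_v-\mathbb EF_v$. Then

$$
u_{t+1}=u_t\widehat M_{00}+(1-u_t)\widehat M_{10}+\mathbb E\widetilde F_{X_t}.
$$

Given $A$, the probability that the walk first visits $v$ at time $t$ depends only on columns other than $v$. First visits therefore contribute zero to $\mathbb E\widetilde F_{X_t}$.

For fixed $t$, a repeated visit has probability $O(1/n)$, by (21). By Chernoff's bound, $\max_v|\widetilde F_v|\le n^{-1/3}$ outside an event of probability $o(1/n)$. Hence $\mathbb E\widetilde F_{X_t}=o(1/n)$. Induction and (23) now give

$$
u_t=[\widehat M^t]_{00}+o(1/n)=\frac{1+\lambda^t}{2}+\frac{t\lambda^{t-1}\chi}{n}+o(1/n).
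$$

Finally,

$$
\mathbb E\rho_k-m_0=(d_0+d_1)\sum_tc_t\Big(u_t-\frac{1+\lambda^t}{2}\Big).
$$

After multiplication by $n$, Lemma 2 justifies dominated convergence. The limit is $\delta(d_0+d_1)\chi/(1-(1-\delta)\lambda)^2$, which is (11). ∎

## Appendix D: Proof of Theorem 2

Direct multiplication gives $M\bar\nu=\lambda\bar\nu+g\mathbf 1$. Together with $M\mathbf 1=\mathbf 1$, this shows that

$$
m=\frac{g\mathbf 1+\delta\lambda\bar\nu}{1-(1-\delta)\lambda}
$$

solves $m=\delta M\bar\nu+(1-\delta)Mm$. The unique solution of this equation is (9), so (12) holds. The denominator is positive, which gives (13).

The inequality $\delta^\star<1$ is equivalent to $g+\lambda d_0>0>g-\lambda d_1$. This says that $[M\bar\nu]_0>0>[M\bar\nu]_1$, which is (14).

If $\delta>\delta^\star$, both entries of $m$ have strictly the correct sign. If $\delta<\delta^\star$, one has strictly the wrong sign. The last assertion therefore follows from (10). ∎

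## Appendix E: Proof of Theorem 3

**Step 1: the case $m_a<0$.** Lemma 3(a)–(b) gives $\sum_{\ell\in\mathcal C_b}x_t(\ell)\leadsto[M^t]_{ab}$ for each $t$. Since $\sum_tc_t=1$, it follows that $\mathbb E[\rho_k|A]\leadsto m_a$. By independence and Lemma 3(c), w.h.p.,

$$
\operatorname{Var}(\rho_k|A)\le C\sum_tc_t^2\|x_t\|_2^2\le C\sum_tc_t^2\|x_t\|_\infty\le\frac C\Delta .
$$

Chebyshev's inequality proves the first assertion. In the remaining steps, $m_a>0$.

**Step 2: the shape of $\Phi$.** Each $\Lambda_b$ is smooth and convex, with

$$
\Lambda_b(0)=0,\qquad\Lambda_b'(0)=-\bar\nu_b,\qquad
\lim_{u\to\infty}\Lambda_b'(u)=\lim_{u\to\infty}\frac{\Lambda_b(u)}u=-\underline\nu_b .
\tag{24}
$$

If all $\underline\nu_b$ are finite, the derivatives $\Lambda_b'$ are bounded on $[0,\infty)$. Otherwise $R=1$, and the sums involving $\underline\nu$ in (17) and (18) are empty. In that situation, case (ii) forces $\tau=1$, so the $W_{t,b}$ are uniformly bounded.

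In either situation, $\Phi$ is finite, convex, and continuously differentiable on $[0,\infty)$, and it can be differentiated term by term. Using (24) and monotone convergence, we find

$$
\begin{aligned}
&\text{in case (i):}&&\Phi'(0)=-\eta_{R-1}<0,&&\Phi'(\infty)=-\eta_R>0,\\
&\text{in case (ii):}&&\Phi'(0)=-\eta_{\tau-1}<0,&&\Phi'(\infty)=-\eta_\infty>0 .
\end{aligned}
$$

Since $\Phi(0)=0$, the function has a largest minimizer $s^\star\in(0,\infty)$, and $J=-\Phi(s^\star)\in(0,\infty)$.

**Step 3: convergence of the logarithmic moment generating function.** Fix $s>0$. For a vector $x\ge0$, put

$$
\mathcal F_t(x)=\frac1S\sum_b\sum_{\ell\in\mathcal C_b}\Lambda_b\big(sc_tS\,x(\ell)\big).
$$

By (2) and independence,

$$
\Phi_N(s):=\frac1S\log\mathbb E\big[e^{-sS\rho_k}\,\big|\,A\big]=\sum_{t\ge1}\mathcal F_t(x_t).
\tag{25}
$$

To pass to the infinite series, note that $|\Lambda_b(u)|\le C|u|$ on bounded intervals. For fixed $N$, the exponentials of the partial sums are therefore bounded in $L^2$, and hence uniformly integrable.

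We claim that

$$
\Phi_N(s)\leadsto\Phi(s).
\tag{26}
$$

Suppose first that all $\underline\nu_b$ are finite, so that each $\Lambda_b$ is Lipschitz on $[0,\infty)$. Then

$$
|\mathcal F_t(x_t)|\le Cc_t,\qquad|\mathcal F_t(x_t)-\mathcal F_t(y_t)|\le Cc_t\|x_t-y_t\|_1,
$$

with $C$ independent of $t$ and $N$. The first bound controls the tail of (25) uniformly. By the second, it suffices to find the limit of $\mathcal F_t(y_t)$ for each fixed $t$.

For $t<\tau$, Lemma 3(a) gives

$$
\mathcal F_t(y_t)=\sum_{\gamma\in\Gamma_t}\frac{|V_\gamma|}{\Delta^tG_\gamma}\cdot\frac{\Lambda_{\gamma_t}(sc_tu_\gamma)}{u_\gamma},
\qquad u_\gamma=\frac S{\Delta^tG_\gamma}.
$$

The first factor tends to $w_\gamma$, and $\sum_{\gamma:\gamma_t=b}w_\gamma=[M^t]_{ab}$. There are three possibilities.

- If $t<\min\{R,\tau\}$, then $u_\gamma\to\infty$. By (24), the limit is $-sc_t[M^t\underline\nu]_a$.
- If $t=R<\tau$, then $u_\gamma=1/G_\gamma$. The limit is the middle term of (17).
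- If $R<t<\tau$, then $u_\gamma\to0$. The limit is $-sc_t[M^t\bar\nu]_a$.

Now let $t\ge\tau$. In case (ii), $S=N$, and (8) gives the limit $\sum_b\pi_b\mathbb E\Lambda_b(sc_tW_{t,b})$.

In case (i), $S=o(N)$. Since $\Lambda_b$ is Lipschitz and is smooth near zero, $|\Lambda_b(u)+u\bar\nu_b|\le Cu^2$ for all $u\ge0$. Hence, w.h.p.,

$$
\Big|\mathcal F_t(y_t)+sc_t\sum_b\bar\nu_b\sum_{\ell\in\mathcal C_b}y_t(\ell)\Big|\le CS\|y_t\|_2^2\le\frac{CS}N\to0 .
$$

The limit is again $-sc_t[M^t\bar\nu]_a$. Summing over $t$ proves (26) when all $\underline\nu_b$ are finite.

Suppose next that some $\underline\nu_b=-\infty$. Then $R=1$, so either $S=\Delta$, or $S=N$ and $\tau=1$. In both cases $S\le C\Delta$. By Lemma 3(c), w.h.p. all arguments of the $\Lambda_b$ in (25) lie in a fixed interval $[0,u_0]$. Enlarge $u_0$ so that this interval also contains all arguments in the formula for $\Phi(s)$.

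Replace each $\Lambda_b$ beyond $u_0$ by its tangent line at $u_0$. This leaves $\Phi(s)$ unchanged, and w.h.p. it leaves the sum in (25) unchanged. The new functions are Lipschitz. The case $t<\min\{R,\tau\}$, which was the only one to use their behavior at infinity, does not occur. The preceding argument therefore proves (26) here as well.

**Step 4: the upper bound on the error probability.** Markov's inequality gives

$$
\mathbb P(\rho_k\le0\,|\,A)\le e^{S\Phi_N(s^\star)},
$$

and $\Phi_N(s^\star)\leadsto-J$ by (26).

**Step 5: the lower bound.** Fix $s>s^\star$ and put $u=\Phi'(s)>0$. Choose $h\in(0,s)$ so small that

$$
\Phi(s-h)<\Phi(s),\qquad\Phi(s+h)<\Phi(s)+2uh .
$$

Given $A$, let $\mathbb Q$ be the law with density $e^{-sS\rho_k-S\Phi_N(s)}$ with respect to $\mathbb P(\cdot\,|\,A)$. Markov's inequality under $\mathbb Q$ gives

$$
\mathbb Q(\rho_k\ge0)\le e^{S(\Phi_N(s-h)-\Phi_N(s))},\qquad
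\mathbb Q(\rho_k\le-2u)\le e^{S(\Phi_N(s+h)-\Phi_N(s)-2uh)} .
$$

We apply (26) at the three points $s-h$, $s$, and $s+h$. Since $S\to\infty$, both bounds are below $1/4$ w.h.p. On that event,

$$
\mathbb P(\rho_k<0\,|\,A)\ge e^{S\Phi_N(s)}\,\mathbb E_{\mathbb Q}\big[e^{sS\rho_k};\,-2u<\rho_k<0\big]\ge\tfrac12\,e^{S(\Phi_N(s)-2su)} .
$$

As $s\downarrow s^\star$, we have $\Phi(s)\to-J$ and $u\to0$. Thus, for every $\varepsilon>0$, w.h.p.,

$$
e^{-S(J+\varepsilon)}\le\mathbb P(\rho_k<0\,|\,A)\le\mathbb P(\rho_k\le0\,|\,A)\le e^{-S(J-\varepsilon)} .
$$

This proves (19) for both events. ∎
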